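# Subtracting Two Bona Fide Density Estimates: Polynomial Lower Bounds and the Exact Exponent in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the difference of two probability densities is estimated by subtracting two density estimates. We require only that each estimate be computed from its own sample and be *bona fide*, that is, non-negative with unit mass. The true densities are bounded and supported in the unit cube of $\mathbb R^d$, and only their difference is smooth, with Besov regularity $\alpha$. Direct estimation is known to attain the integrated squared error $n^{-2\alpha/(2\alpha+d)}$. We prove that every two-step procedure is worse by a power of $n$ when $\alpha>\max\{2,d/2\}$, even if $\alpha$ is known. For $d=1$ and $\alpha>2$, we show that the optimal two-step rate is $n^{-10\alpha/(12\alpha+1)}$ up to logarithmic factors, and we construct a nonlinear procedure that attains it. A polynomial loss also occurs, in every dimension, when the difference belongs to a certain fixed parametric model.

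**Keywords:** density difference, bona fide density estimator, minimax lower bound, saturation, Besov space.

## 1 Introduction

A quantity built from two unknown objects can be much simpler than either of them. A common recommendation is therefore to estimate it directly. Sugiyama et al. (2012) applied this principle to the difference $f=p-p'$ of two bounded densities. They proved that their *least-squares density-difference* (LSDD) estimator has squared $L^2$-error $n^{-2\alpha/(2\alpha+d)}$, up to an arbitrarily small loss in the exponent, when $f\in B^\alpha_{2,\infty}$. They also argued that estimating the two densities first is inferior.

The exponent in their error bound cannot be improved. Their case against two-step procedures, however, rests on experiments and on the limitations of the Gaussian *kernel density estimator* (KDE). It leaves open whether a better density estimator would close the gap.

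Earlier work suggests that it might. Hall and Wand (1988) chose the bandwidths of two KDEs jointly, with the difference as the target. Lee et al. (2025) showed that suitably tuned higher-order KDEs estimate a smooth difference optimally even when the densities are rougher. Higher-order KDEs take negative values, but for a single density this is harmless: they can be corrected to probability densities without increasing the $L^2$-error (Gajek, 1986; Glad et al., 2003). Thus the classical barrier of $n^{-4/5}$ for non-negative kernels in one dimension (Rosenblatt, 1956) does not apply to general bona fide estimators.

In this paper, we show that for a difference of densities such a correction has a polynomial cost. Our lower bounds hold for arbitrary nonlinear density estimators, including ones designed for the later subtraction. We know of no earlier lower bound of this generality for the Besov model. We also determine the cost in one dimension. For bounded densities on $[0,1]$, the minimax integrated squared errors are as follows, up to logarithmic factors.

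| Model for $f$ | Direct | Two-step |
|---|---|---|
| Besov, $\alpha<2$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| Besov, $\alpha>2$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-10\alpha/(12\alpha+1)}$ |
| Three-parameter model of Theorem 1 | $n^{-1}$ | $n^{-5/6}$ |

Two-step procedures can therefore pass $n^{-4/5}$, but no amount of smoothness takes them past $n^{-5/6}$.

Section 2 formulates the problem and states the lower bounds. Section 3 constructs the matching estimator, and Section 4 concludes. The appendices contain complete proofs.

## 2 Two-Step Density-Difference Estimation

In this section, we define two-step procedures and give limits on their accuracy.

### 2.1 Problem Formulation and Naive Approach

Let $\Omega=[0,1]^d$, fix $M\ge4$ and $L>0$, and let $\mathcal D$ be the set of probability densities supported in $\Omega$ and bounded by $M$. We observe two independent i.i.d. samples $\mathcal X$ and $\mathcal X'$, each of size $n$, from $p,p'\in\mathcal D$. The target is $f=p-p'$.

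For $\alpha>0$, the norm of $B^\alpha_{2,\infty}(\mathbb R^d)$ is
$$
\|f\|_B=\|f\|_2+\sup_{t>0}t^{-\alpha}\omega_r(f,t),\qquad r=\lfloor\alpha\rfloor+1,
$$
where $\omega_r$ is the $r$-th $L^2$-modulus of smoothness. We consider the models
$$
\mathcal P_\alpha=\{(p,p')\in\mathcal D^2:\|p-p'\|_B\le L\},\qquad
\mathcal P_V=\{(p,p')\in\mathcal D^2:p-p'\in V\},
$$
where $V$ is a finite-dimensional subspace of $C_c^\infty((0,1)^d)$. The first is the model of Sugiyama et al. (2012) with a restriction on the support. Lower bounds for it apply a fortiori without that restriction.

**Definition.** A *two-step estimator* has the form $\widehat f=\widehat p-\widehat p'$, where $\widehat p$ is a measurable function of $\mathcal X$, $\widehat p'$ is a measurable function of $\mathcal X'$, and both are probability densities on $\mathbb R^d$.

The two rules may differ, may depend on the model, and need not be consistent for $p$ and $p'$. Define
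$$
R_n(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\|\widehat f-f\|_2^2,\qquad
R_n^{\rm pt}(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}\sup_{x\in\Omega}\mathbb E|\widehat f(x)-f(x)|^2,
$$
with the infima taken over two-step estimators. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,M,L,\alpha,V$, and $n$ is assumed sufficiently large.

The naive two-step estimator subtracts two Gaussian KDEs with a common bandwidth $h$. Its bias depends only on $f$ and is $O(h^\alpha)$ in $L^2$ for $\alpha<2$. Its integrated variance is $O(1/(nh^d))$. Since the Besov classes are nested, this gives
$$
R_n(\mathcal P_\alpha)\le n^{-2\alpha/(2\alpha+d)+o(1)}\qquad(0<\alpha\le2).\tag{1}
$$

The definition imposes non-negativity, unit mass and separate computation. If any one of them is removed, the rate $n^{-2\alpha/(2\alpha+d)}$ is attainable for every $\alpha$.

- Without non-negativity, use higher-order KDEs.
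- Without unit mass, add to both higher-order KDEs, on $\Omega$, a constant large enough to make their expectations non-negative. Then take positive parts.
- Without separate computation, project a direct estimate onto $\{g\in L^2(\Omega):\int g=0,\ \|g\|_1\le2\}$. The result $g$ is the difference of the densities $g_\pm+1-\|g\|_1/2$ on $\Omega$.

A lower bound must therefore use all three requirements.

### 2.2 Theoretical Analysis

#### 2.2.1 Parametric Lower Bound

On $\mathcal P_V$, unregularized LSDD with a basis of $V$ is unbiased, and its integrated and pointwise risks are $O(1/n)$. Two-step estimators can be much slower.

**Theorem 1.** *For every $d\ge1$, there is a space $V\subset C_c^\infty((0,1)^d)$ of dimension $2d+1$ such that*
$$
R_n(\mathcal P_V)\gtrsim n^{-\frac{d+4}{2d+4}},\qquad R_n^{\rm pt}(\mathcal P_V)\asymp n^{-\frac4{d+4}}.
$$

The pointwise rate is attained by the naive estimator, so under this loss no pair of density estimators has a better rate than Gaussian KDEs.

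The idea of the proof is as follows. For the subtraction to work, the bias of $\widehat p$ must be almost unchanged when an element of $V$ is added to $p$. For a large family of slightly rough densities, such an addition can make $p$ vanish at almost any prescribed point. At that point, a non-negative estimator cannot have negative bias. Hence the bias is nearly non-negative everywhere, and the mass constraint forces it to be nearly zero. An estimator that is nearly unbiased on a large family has a large variance.

#### 2.2.2 Non-Parametric Lower Bound

In the Besov model, we can also add oscillating functions, which make $p$ vanish at many places at once.

**Theorem 2.** *Let $d\ge1$ and $\alpha>\max\{2,d/2\}$. Then*
$$
R_n(\mathcal P_\alpha)\gtrsim n^{-\frac{2\alpha}{2\alpha+d+\kappa}}+n^{-\frac{d+4}{2d+4}},
\qquad
\kappa=\frac{2(\alpha-2)(2\alpha-d)}{5(2\alpha-1)}>0.
$$
*In particular, $R_n(\mathcal P_\alpha)\gtrsim n^{-10\alpha/(12\alpha+1)}$ when $d=1$.*

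Together with (1), this locates the smoothness at which direct estimation becomes necessary.

**Corollary.** *Suppose that $d\le4$ or $\alpha>d/2$. Then two-step estimators attain $n^{-2\alpha/(2\alpha+d)+o(1)}$ on $\mathcal P_\alpha$ if and only if $\alpha\le2$.*

Theorems 1 and 2 are proved in Appendix A. Testing positivity against translates of $\sin^2$ is the device of Korovkin (1953) for positive linear operators. Here the estimator is neither linear nor order-preserving, and the mass constraint is essential. The last step, from small bias to large variance, is a Cramér–Rao argument of the kind developed by Low (1995) and Derumigny and Schmidt-Hieber (2023).

## 3 Near-Optimal Two-Step Estimation in One Dimension

In this section, we show that both exponents for the integrated risk are exact when $d=1$.

**Theorem 3.** *Let $d=1$. For every $\alpha>2$ and every finite-dimensional $V\subset C_c^\infty((0,1))$,*
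$$
R_n(\mathcal P_\alpha)\lesssim n^{-\frac{10\alpha}{12\alpha+1}}\log^4n,\qquad
R_n(\mathcal P_V)\lesssim n^{-5/6}\log^4n.
$$

We describe the estimator here and analyze it in Appendix B. It uses knowledge of $M$ and of $\alpha$ or $V$. Functions on $[0,1]$ are extended periodically, norms are taken over one period, and $\partial$ denotes differentiation.

### 3.1 Basic Form

We choose two scales $h\ll H$ and a linear pilot smoother $A$.

- For $\mathcal P_\alpha$, let $H=n^{-1/(12\alpha+1)}$ and $h=H^{2\alpha+1}$. Let $A$ be convolution with $H^{-1}\varphi(\cdot/H)$, where $\varphi$ is a real Schwartz function whose Fourier transform equals one on $[-1,1]$.
- For $\mathcal P_V$, let $H=1$ and $h=n^{-1/6}$. Let $A$ be the orthogonal projection onto $V$, which acts on measures through its kernel.

In both cases $n^{-1/5}\le h\le n^{-1/6}$, and the target rate is
$$
\epsilon_n^2:=(h/H)^5=1/(nh).
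$$
Set $K=K_0H^{-3}$, where the constant $K_0\ge2M$ is so large that $\|\partial^3Ap\|_\infty\le K$ for all $p\in\mathcal D$.

Let $G_s=(1-s^2\partial^2)^{-1}$ be convolution with the Laplace kernel $e^{-|x|/s}/(2s)$. For a probability measure $\mu$, our starting point is the linear smoother $A\mu+G_s(\mu-A\mu)$. It nearly commutes with adding a smooth function, but it can be negative on long intervals.

### 3.2 Reduction of Negativity Caused by Smoothing

We correct this by touching the smoothed residual from below with parabolas. Such contact arguments are familiar from elliptic regularity theory (Caffarelli and Cabré, 1995).

Let $u$ be continuous and periodic. A polynomial $P$ of degree at most two is a *$\lambda$-fit to $u$ at $x$* if $P(x)=u(x)$ and the following conditions hold.

**(F1)** For all $t\in\mathbb R$,
$$
u(t)\ge P(t)-\lambda\{h^2+(t-x)^2\}-K|t-x|^3.
$$

**(F2)** There are *anchors* $y<x<z$ such that, for $t\in\{y,z\}$,
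$$
4h\le|t-x|\le\lambda/K,\qquad u(t)\le P(t)+\lambda(t-x)^2.
$$

Thus $P$ lies approximately below $u$ and approximately touches it three times. A $\lambda$-fit remains a fit when $\lambda$ is increased. Define the correction
$$
\Gamma_s[u](x)=\inf\{s^2\partial^2P+h^2\lambda:\ P\text{ is a }\lambda\text{-fit to }u\text{ at }x\}.\tag{2}
$$
Let $J=\lceil\log_2(1/h)\rceil$ and $s_j=2^{-j}c_0h/\log n$, where $c_0>0$ is a small constant. For $0\le j\le J$, we obtain the candidates
$$
u_j=G_{s_j}(\mu-A\mu),\qquad q_j(\mu)=A\mu+u_j-\Gamma_{s_j}[u_j].
$$

### 3.3 Further Mass Correction

For $\mu=p\in\mathcal D$, every candidate is nearly non-negative. However, a coarse candidate can have too much mass near kinks of $p$, while a fine one is too noisy when computed from data. We therefore start from $q_0$ and use each finer candidate only where it removes the most mass.

For a bounded $\Delta\ge0$, let $\Delta^*$ be its non-increasing rearrangement, with $\Delta^*(a)=0$ for $a\ge1$. Define
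$$
S_m\Delta=m\int_m^\infty(\Delta-\Delta^*(a))_+\,\frac{da}{a^2}.
$$
This is a stable substitute for keeping the largest values of $\Delta$ on a set of measure $m$. With $m_j=C_04^{-j}\log^2n$ for a large constant $C_0$, put
$$
\Delta_j=\min_{i<j}q_i-\min_{i\le j}q_i,\qquad
T(\mu)=q_0-\sum_{j=1}^JS_{m_j}\Delta_j,\qquad
\overline T(\mu)=T(\mu)+1-\int T(\mu).
$$
Finally, let $\mu_n$ be the empirical measure of $\mathcal X$. We define $\widehat p$ as the $L^2$-projection of $\overline T(\mu_n)$ onto the probability densities on $[0,1]$. The same rule applied to $\mathcal X'$ gives $\widehat p'$.

## 4 Conclusions

We proved that, for $\alpha>\max\{2,d/2\}$, direct density-difference estimation has a polynomial advantage over every pair of separately computed bona fide density estimators. In one dimension we identified the best two-step exponent as $10\alpha/(12\alpha+1)$.

The results also explain the source of the advantage. With fixed tuning parameters, the version of LSDD analyzed by Sugiyama et al. (2012) is linear in the two empirical measures. It is thus itself a difference of two separately computed functions. What it gains is the freedom not to make those functions probability densities.

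We have not determined the exact exponent of the integrated risk for $d\ge2$ and $\alpha>2$, nor whether there is a gap when $d\ge5$ and $2<\alpha\le d/2$. The logarithmic factor in Theorem 3 has not been optimized.

## Appendix A. Technical Details of the Lower Bounds in Section 2.2

### A.1 Constraints on the Bias

Fix a two-step estimator whose maximal risk is at most $\epsilon^2<\infty$, and write $b(p)=\mathbb E_p\widehat p-p$. Since $\widehat p$ is a probability density and $p$ vanishes outside $\Omega$,
$$
b(p)\ge-p,\qquad \|b(p)\|_1=2\int_\Omega b(p)_-.\tag{3}
$$

**Lemma 1.** *For either model and either loss, $\int_\Omega\operatorname{Var}_p\widehat p(x)\,dx\le\epsilon^2$ for all $p\in\mathcal D$. Moreover, the following hold for $p,q\in\mathcal D$.*

1. *For the integrated risk on $\mathcal P_\alpha$, $\ \|b(p)-b(q)\|_2\le2\epsilon(1+\|p-q\|_B/L)$.*
2. *For the integrated risk on $\mathcal P_V$, $\ \|b(p)-b(q)\|_2\le2\epsilon$ whenever $p-q\in V$. For the pointwise risk, the same bound holds in the supremum norm on $\Omega$.*

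*Proof.* Let $b'$ be the bias of the second rule. By independence,
$$
\mathbb E|\widehat f(x)-f(x)|^2=|b(p)(x)-b'(p')(x)|^2+\operatorname{Var}_p\widehat p(x)+\operatorname{Var}_{p'}\widehat p'(x).
$$
The pair $(p,p)$ gives the variance bound. If $(p,q)$ is in the model, comparing it with $(q,q)$ shows that $b(p)$ and $b(q)$ are within $2\epsilon$. For assertion 1, divide the segment from $p$ to $q$, which lies in $\mathcal D$, into pieces of Besov norm at most $L$. ∎

### A.2 A Family of Slightly Rough Densities

We treat two configurations together. All scales are powers of two.

- **(N)** $k=1$ and $h\le\ell\le H/16\le1/16$.
- **(P)** $k=d$, $H=1$ and $h\le1/16$.

Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$, omitting $z$ when $k=d$. Let $\delta\le1/4$ be a small power of two, to be fixed below, and set
$$
\eta=h/H,\qquad\rho=\delta^2\eta^2/k.
$$
Choose $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$, $\phi=1$ on $[1/8,7/8]^d$, and $\int\phi\ge7/8$.

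A *cell* is a half-open dyadic cube of side $h$ in $\mathbb R^k$. Group the cells in $[1/4,3/4)^k$ into pairs $(I,\widetilde I)$. If $k<d$, also tile $[1/4,3/4)^{d-k}$ by cubes of side $\ell$, and place inside each a rescaled copy of a fixed non-zero smooth bump with values in $[0,1]$.

Let $\psi_1,\dots,\psi_N$ be all products of a function $1_I(y)-1_{\widetilde I}(y)$ with one of these bumps in $z$. When $k=d$, there is no second factor. The $\psi_i$ have disjoint supports and integral zero, and
$$
N\asymp h^{-k}\ell^{-(d-k)},\qquad\|\psi_i\|_2^2=a/N
$$
for a constant $a>0$ that does not depend on the scales. For $\sigma\in[-1,1]^N$, define
$$
v_\sigma=\rho\sum_i\sigma_i\psi_i,\qquad p_\sigma=\frac{\phi}{\int\phi}+v_\sigma.
$$
Then $p_\sigma\in\mathcal D$, and $p_\sigma\ge1/2$ on the support of every $\psi_i$.

**Lemma 2.** *If $\|b(p_\sigma)\|_1\le a\rho/6$ for all $\sigma$, then $\epsilon^2\ge N/(18n)$.*

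*Proof.* Let $U_i=\int\widehat p\,\psi_i$ and $g_i(\sigma)=\mathbb E_{p_\sigma}U_i$. Let $\mathrm{Av}$ denote the uniform average over $\sigma\in[-1,1]^N$. Since $\sum_i|\psi_i|\le1$,
$$
\mathrm{Av}\sum_i\sigma_ig_i\ge\frac{a\rho}3-\mathrm{Av}\,\|b(p_\sigma)\|_1\ge\frac{a\rho}6.
$$
Integration by parts gives $\mathrm{Av}(\sigma_ig_i)=\frac12\mathrm{Av}\{(1-\sigma_i^2)\,\partial g_i/\partial\sigma_i\}$.

The Fisher information of the sample for $\sigma_i$ is at most $2n\rho^2a/N$. Also $|U_i|\le1$ and the likelihood is polynomial in $\sigma$, so the Cramér–Rao inequality applies:
$$
|\partial g_i/\partial\sigma_i|^2\le(2n\rho^2a/N)\operatorname{Var}U_i.
$$
Bessel's inequality and Lemma 1 give $\sum_i\operatorname{Var}U_i\le a\epsilon^2/N$. By the Cauchy–Schwarz inequality, $a\rho/6\le a\rho\,\epsilon\sqrt{n/(2N)}$. ∎

### A.3 Creating Zeros by Smooth Shifts

For $\theta\in[0,H)^k$, let
$$
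W_\theta(y)=\frac1k\sum_{i=1}^k\sin^2\frac{\pi(y_i-\theta_i)}H,\qquad w_\theta=\frac{\phi W_\theta}{\int\phi W_\theta}.
$$
Since $\int_\Omega W_\theta=1/2$, the denominator lies in $[3/8,1/2]$.

Call $\theta$ *interior* if its distance from the boundary of its cell is at least $\delta h$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$
F_{\theta,\sigma}=
\begin{cases}
\sum_{t\in\theta+H\mathbb Z}\zeta((y-t)/\ell)\,v_\sigma(t,z)&\text{for interior }\theta\text{ in (N)},\\
v_\sigma(\theta)\,\phi&\text{for interior }\theta\text{ in (P)},\\
-\rho\phi&\text{otherwise},
\end{cases}
$$
and
$$
p_{\theta,\sigma}=\Big(1+\int F_{\theta,\sigma}\Big)w_\theta+v_\sigma-F_{\theta,\sigma}.
$$
Note that $p_{\theta,\sigma}-p_\sigma$ is smooth.

We check that $p_{\theta,\sigma}\in\mathcal D$. Its integral is one. Since $|v_\sigma|,|F_{\theta,\sigma}|\le\rho\phi$, it is supported in $\Omega$ and bounded by $4$. It is clearly non-negative when $\theta$ is not interior.

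When $\theta$ is interior, $v_\sigma=F_{\theta,\sigma}$ wherever $y$ lies in a cell that meets $\theta+H\mathbb Z^k$. Elsewhere, some $y_i$ is at distance at least $\delta h$ from $\theta_i+H\mathbb Z$, so $W_\theta\ge4\delta^2\eta^2/k=4\rho$. There the first term of $p_{\theta,\sigma}$ is at least $4\rho\phi$, which dominates the other two.

Partition $[0,H)^k$ into dyadic cubes $Q$ of side $\delta^2h$, called *leaves*, and let $\theta(Q)$ be the center of $Q$. For any dyadic $Q\subset[0,H)^k$, put
$$
\Omega_Q=\{(y,z)\in\Omega:y\in Q+H\mathbb Z^k\}.
$$
For a leaf $Q$, we have $W_{\theta(Q)}\lesssim\delta^4\eta^2\lesssim\delta^2\rho$ on $\Omega_Q$. Hence on $\Omega_Q$ we have $p_{\theta(Q),\sigma}\lesssim\delta^2\rho$ if $\theta(Q)$ is interior, and $p_{\theta(Q),\sigma}\lesssim\rho$ otherwise. The proportion of leaves of the second kind is at most $2k\delta$. Therefore (3) gives
$$
\|b(p_\sigma)\|_1\le C\delta\rho+2\mathcal E_\sigma,\qquad
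\mathcal E_\sigma=\sum_{\text{leaves }Q}\int_{\Omega_Q}|b(p_\sigma)-b(p_{\theta(Q),\sigma})|,
$$
with $C$ independent of $\delta$. Now fix $\delta$ so that $C\delta\le a/12$. By Lemma 2,
$$
\text{either}\quad\epsilon^2\gtrsim N/n\quad\text{or}\quad\sup_\sigma\mathcal E_\sigma\gtrsim\eta^2.\tag{4}
$$

### A.4 Proof of Theorem 1

Use configuration (P) and
$$
V=\operatorname{span}\{\phi,\ \phi\cos2\pi x_i,\ \phi\sin2\pi x_i:\ 1\le i\le d\}.
$$
Then $p_{\theta,\sigma}-p_\sigma\in V$. For the integrated risk, Lemma 1 gives
$$
\mathcal E_\sigma\le2\epsilon\sum_{\text{leaves }Q}|\Omega_Q|^{1/2}\lesssim\epsilon h^{-d/2}.
$$
By (4), $\epsilon^2\gtrsim\min\{(nh^d)^{-1},h^{d+4}\}$. Taking $h\asymp n^{-1/(2d+4)}$ proves the first bound.

For the pointwise risk, $\mathcal E_\sigma\le2\epsilon$, so $\epsilon^2\gtrsim\min\{(nh^d)^{-1},h^4\}$. Take $h\asymp n^{-1/(d+4)}$. Conversely, $|f|\le M$ and $V$ is finite-dimensional, so $f$ has uniformly bounded second derivatives on $\mathcal P_V$. The naive estimator therefore has pointwise risk $O(h^4+(nh^d)^{-1})$. ∎

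### A.5 Proof of Theorem 2

The differences $p_{\theta,\sigma}-p_\sigma$ in Section A.4 have uniformly bounded Besov norm. The same argument, with assertion 1 of Lemma 1, thus gives the term $n^{-(d+4)/(2d+4)}$.

For the other term, use configuration (N). We need the following elementary bound. Suppose that the derivatives of $g$ of each order $i\le r$ have $L^2$-norm at most $\beta s^{-i}$, where $s\le1$. Then $\omega_r(g,t)\lesssim\beta\min\{1,(t/s)^r\}$, and so $\|g\|_B\lesssim\beta s^{-\alpha}$.

For interior $\theta$, the function $F_{\theta,\sigma}$ is a sum of disjoint bumps of scale $\ell$ and height at most $\rho$, supported on a set of measure $O(\ell/H)$. Applying the bound to this function, to $w_\theta$ and to $\partial w_\theta/\partial\theta$, we obtain
$$
\|w_\theta\|_B\lesssim H^{-\alpha},\qquad
\|w_\theta-w_{\tilde\theta}\|_B\lesssim H^{-\alpha-1}|\theta-\tilde\theta|,
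$$
$$
\|F_{\theta,\sigma}\|_B\lesssim F_*:=1+\eta^2\ell^{-\alpha}(\ell/H)^{1/2}.
$$

We bound $\mathcal E_\sigma$ by chaining. For each dyadic interval $Q\subset[0,H)$ larger than a leaf, let $\theta(Q)$ be the center of one of its leaves. Write $b_Q=b(p_{\theta(Q),\sigma})$. Let $b_Q^\uparrow$ be the corresponding function for the parent of $Q$, with $b_Q^\uparrow=b(p_\sigma)$ for $Q=[0,H)$.

If $Q$ has length $2^{-j}H$, then $2^{-j}\ge\delta^2\eta\ge\rho$. The bounds above and Lemma 1 therefore yield
$$
\|b_Q-b_Q^\uparrow\|_2\lesssim\epsilon(F_*+2^{-j}H^{-\alpha}).
$$
There are $2^j$ such intervals, and each has $|\Omega_Q|=2^{-j}$. Telescoping from the root to each leaf and using the Cauchy–Schwarz inequality,
$$
\mathcal E_\sigma\le\sum_Q\int_{\Omega_Q}|b_Q-b_Q^\uparrow|
\lesssim\epsilon\sum_{j:\,1\le2^j\le1/(\delta^2\eta)}2^{j/2}(F_*+2^{-j}H^{-\alpha})
\lesssim\epsilon(\eta^{-1/2}F_*+H^{-\alpha}).
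$$
Consequently, (4) implies
$$
\epsilon\gtrsim\min\left\{\eta^{5/2},\ \ell^{\alpha-1/2}h^{1/2},\ \eta^2H^\alpha,\ (nh\ell^{d-1})^{-1/2}\right\}.
$$

Choose
$$
h\asymp H^{2\alpha+1},\qquad\ell\asymp H^{(8\alpha-1)/(2\alpha-1)}.
$$
Since $\alpha>2$, we have $h\le\ell\le H/16$ for small $H$. The first three terms in the minimum are of order $H^{5\alpha}$. Moreover, $h\ell^{d-1}\asymp H^{5(d+\kappa)}$, so the fourth has the same order when $H^5\asymp n^{-1/(2\alpha+d+\kappa)}$. Hence $\epsilon^2\gtrsim H^{10\alpha}\asymp n^{-2\alpha/(2\alpha+d+\kappa)}$. ∎

## Appendix B. Technical Details of the Upper Bound in Section 3

We show that $T(p)$ is nearly non-negative and that its mass exceeds one by a negligible amount at most. We then show that $T$ nearly commutes with adding $f$ and is stable under sampling noise.

### B.1 Properties of Fits

**Lemma 3.** *Let $P$ and $\widetilde P$ be $\lambda$-fits to $u$ at $x$ and $\tilde x$, with anchors $(y,z)$ and $(\tilde y,\tilde z)$. Put $r=\max\{h,|x-\tilde x|\}$ and $E=P-\widetilde P$. Suppose that each anchor is at distance at least $2r$ from its own base point, as is automatic when $|x-\tilde x|\le2h$.*

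*Then $|\partial^2E|\le C\lambda$, and $|E(x_1)|\le3\lambda r^2$ at some $x_1$ between $x$ and $\tilde x$. For $|t-x_1|\le2r$,*
$$
\partial E(t)\le C\lambda\min\{x-y,\ \tilde z-\tilde x\},\tag{5}
$$
$$
\partial E(t)\ge-C\lambda r\qquad\text{if }x-\tilde x\ge h.\tag{6}
$$
*Here $C$ is an absolute constant.*

*Proof.* Since $Kr\le\lambda$, (F1) gives
$$
E(x)\ge-3\lambda r^2,\qquad E(\tilde x)\le3\lambda r^2.\tag{7}
$$
The point $x_1$ exists by continuity. Write $E(t)=E(x_1)+e_1(t-x_1)+e_2(t-x_1)^2$.

Let $t$ be an anchor of $P$, at distance $D$ from $x$. Then $KD\le\lambda$, both $|t-\tilde x|$ and $|t-x_1|$ lie in $[D/2,3D/2]$, and $t$ is on the same side of $x_1$ as of $x$. Condition (F2) for $P$ and condition (F1) for $\widetilde P$ give $E(t)\ge-C\lambda D^2$. Together with the symmetric statement, this yields
$$
e_2+\frac{e_1}{t-x_1}\ge-C\lambda\quad(t=y,z),\qquad
e_2+\frac{e_1}{t-x_1}\le C\lambda\quad(t=\tilde y,\tilde z).
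$$
In each pair the denominators have opposite signs, so $|e_2|\le C\lambda$. The cases $t=y$ and $t=\tilde z$ then bound $e_1$ from above, which gives (5). Finally, (6) follows from (7), the mean value theorem and the bound on $e_2$. ∎

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on periodic $L^2$.

**Lemma 4.** *Let $s/h$ be sufficiently small, and let $\Lambda\ge2\|u\|_\infty/h^2+4Kh$. Then the infimum in (2) can be restricted to $\lambda\le2\Lambda$, and $|\Gamma_s[u]|\le h^2\Lambda$. For continuous periodic $e$,*
$$
|\Gamma_s[u+e]-\Gamma_s[u]|\le2\|e\|_\infty.
$$
*If $\partial^2e\in L^2$, the left-hand side is also at most $h^2\mathcal M(\partial^2e)$.*

*Proof.* The constant $u(x)$ is a $\Lambda$-fit with anchors $x\pm4h$, so $\Gamma_s[u]\le h^2\Lambda$. Comparing any $\lambda$-fit $P$ at $x$ with this constant by Lemma 3 gives $s^2|\partial^2P|\le h^2\max\{\lambda,\Lambda\}/2$. The first two assertions follow.

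If $P$ is a $\lambda$-fit to $u$ at $x$, then $P+e(x)$ is a $(\lambda+2\|e\|_\infty/h^2)$-fit to $u+e$. Also,
$$
|e(t)-e(x)-\partial e(x)(t-x)|\le(t-x)^2\mathcal M(\partial^2e)(x).
$$
Hence adding the tangent line of $e$ to $P$ gives a $(\lambda+\mathcal M(\partial^2e)(x))$-fit to $u+e$. Neither operation changes $\partial^2P$. Exchanging $u$ and $u+e$ completes the proof. ∎

Applying the lemma to translates of $u$ shows that $\Gamma_s[u]$ is continuous. For $\mu=p\in\mathcal D$, the functions $u_j$ are uniformly bounded. We therefore fix one $\Lambda\asymp h^{-2}$ for all of them, and obtain $\|q_j(p)\|_\infty\lesssim1$.

### B.2 Properties of the Operator $S_m$

**Lemma 5.** *For bounded $\Delta,\widetilde\Delta\ge0$, we have $0\le S_m\Delta\le\Delta$ and*
$$
\|S_m\Delta-S_m\widetilde\Delta\|_2\le\min\{2\|\Delta-\widetilde\Delta\|_2,\ 6\sqrt m\,\|\Delta-\widetilde\Delta\|_\infty\}.
$$
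*Moreover, $\int S_m\Delta\ge\int w\Delta$ for every measurable $w$ with $0\le w\le1$ and $\int w\le m$.*

*Proof.* The first assertion holds because $ma^{-2}da$ is a probability measure on $[m,\infty)$.

The difference $(\Delta-\Delta^*(a))_+-(\widetilde\Delta-\widetilde\Delta^*(a))_+$ vanishes outside a set of measure $2a$. Its absolute value is at most $|\Delta-\widetilde\Delta|+|\Delta^*(a)-\widetilde\Delta^*(a)|$. Rearrangement does not increase $L^2$- or $L^\infty$-distances (Lieb and Loss, 2001, Chapter 3). Thus the $L^2$-norm of the difference is at most each of
$$
\|\Delta-\widetilde\Delta\|_2+\sqrt{2a}\,|\Delta^*(a)-\widetilde\Delta^*(a)|
\qquad\text{and}\qquad2\sqrt{2a}\,\|\Delta-\widetilde\Delta\|_\infty.
$$
Integrating against $ma^{-2}da$, with the Cauchy–Schwarz inequality for the first expression, gives the two Lipschitz bounds.

Let $\Phi(a)=\int_0^a\Delta^*$. Then
$$
\int(\Delta-\Delta^*(a))_+=\Phi(a)-a\Delta^*(a),
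$$
and this equals $-a^2\partial(\Phi(a)/a)$ for almost every $a$. Therefore
$$
\int S_m\Delta=\Phi(m)=\int(\Delta-\Delta^*(m))_++m\Delta^*(m)\ge\int w\Delta.\qquad∎
$$

In particular,
$$
\min_jq_j\le T\le q_0.\tag{8}
$$

### B.3 Approximate Non-Negativity

**Lemma 6.** *For $p\in\mathcal D$, $\ \|T(p)_-\|_2\lesssim\epsilon_n\log n$.*

*Proof.* Fix $j$ and let $s=s_j$. Write $u_j=g+\tau$, where $g=-G_sAp$ and $\tau=G_sp$. Then
$$
|\partial^3g|\le K,\qquad0\le\tau\le M,\qquad g-s^2\partial^2g=-Ap.
$$
Call $t$ a *partner* of $x$ if $|t-x|\ge4h$ and $\tau(t)\le2\tau(x)+K|t-x|^3/2$. Let $D(x)$ be the least distance within which $x$ has a partner on each side. Since $KH^3/2\ge M$, we have $D(x)\le H$.

Let $P$ be the second-order Taylor polynomial of $g$ at $x$, plus $\tau(x)$. We claim that $P$ is a fit with $\lambda=\tau(x)/h^2+KD(x)$. Condition (F1) follows from $\tau\ge0$. For (F2), a partner $t$ within distance $D(x)$ satisfies
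$$
u_j(t)-P(t)\le\tau(x)+K|t-x|^3\le\lambda(t-x)^2.
$$
Using this fit in (2), we obtain
$$
q_j\ge Ap+g+\tau-s^2\partial^2g-\tau-h^2KD=-h^2KD.\tag{9}
$$

Divide the circle into the set $\{\tau\le Kh^3\}$ and the sets $\{2^iKh^3<\tau\le2^{i+1}Kh^3\}$ for $i\ge0$. Only $O(\log n)$ of these classes are non-empty. Two points of the same class at distance at least $4h$ are partners of each other.

Consider an interval of length $a\le1$. Within it, the points of one class that have no right partner within distance $a$ form a set of diameter at most $4h$. The same holds for left partners. Hence $|\{D>a\}|\lesssim(h/a)\log n$, and
$$
\int D^2=\int_0^H2a\,|\{D>a\}|\,da\lesssim hH\log n.
$$
By (9), $\|(q_j)_-\|_2^2\lesssim(h/H)^5\log n$. Summing over $j$ and using (8) proves the lemma. ∎

### B.4 Control of the Mass

Fix $p\in\mathcal D$ and $u=u_j$. For $\gamma\ge1$, call $\xi$ *$\gamma$-singular* if, for some $\lambda\le4\Lambda$, there are $\lambda$-fits $P^\pm$ at points $x^\pm\in[\xi-h,\xi+h]$ with
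$$
\partial(P^+-P^-)(\xi)>\gamma\lambda h.
$$
We show that singular points are rare, and that the excess mass around any other point is negligible.

**Lemma 7.** *A $4h$-separated set of $\gamma$-singular points on the circle has at most $C\log^2n/(\gamma h)$ elements.*

*Proof.* We may assume that $\gamma$ exceeds a large constant. For a singular $\xi$, round $\lambda$ up to a power of two. Then $\beta:=\partial(P^+-P^-)(\xi)>\gamma\lambda h/2$.

Let $y$ be the left anchor of $P^+$ and $z$ the right anchor of $P^-$. Let $D$ be the power of two with
$$
D\le\min\{\xi-y,\ z-\xi\}<2D.
$$
By (5), $\beta\lesssim\lambda D$. In particular, $D\ge16h$. Lemma 3 and $0<\beta\lesssim\lambda D$ also give
$$
|P^+(t)-P^-(t)|\lesssim\lambda(t-\xi)^2\qquad(t=y,z).
$$
Thus both $P^+$ and $P^-$ are $C\lambda$-fits with the same anchors $y,z$.

Define the *type* of $\xi$ to consist of $\lambda$, $D$, and the side on which the nearer anchor lies, with ties broken arbitrarily. There are $O(\log^2n)$ types.

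Extend the separated set and its types periodically. Suppose that $\xi_1<\dots<\xi_N$ have the same type and lie in an interval of length $D/8$. The base points of their fits $P_i^\pm$ are within $D/4$ of each other, and each anchor is at distance at least $D/2$ from its base point. So Lemma 3 applies to every pair of these fits.

Set $b_i^\pm=\partial(P_i^\pm-P_1^-)(\xi_i)$. Then $b_1^-=0$ and $b_i^+-b_i^->\gamma\lambda h/2$. By (6) and the bound on second derivatives,
$$
b_{i+1}^--b_i^+
=\partial(P_{i+1}^--P_i^+)(\xi_{i+1})+(\xi_{i+1}-\xi_i)\,\partial^2(P_i^+-P_1^-)
\ge-C\lambda(\xi_{i+1}-\xi_i).
$$
Summing gives $b_N^+\ge N\gamma\lambda h/2-C\lambda D$.

On the other hand, the nearer anchors of $\xi_1$ and $\xi_N$ lie on the same side. So either the left anchor of $P_N^+$ or the right anchor of $P_1^-$ is within $3D$ of its base point, and (5) gives $b_N^+\lesssim\lambda D$. Hence $N\lesssim D/(\gamma h)$.

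Each type therefore has $O(1/(\gamma h))$ points per unit length on average, and so per period. ∎

Let $\nu=\lceil\log_2n\rceil$, and let $\chi(t)=Z^{-1}(1-t^2/h^2)_+^\nu$ be normalized to have integral one. Then $Z\ge2h/(\nu+1)$. Differentiating twice, and distinguishing whether $1-t^2/h^2\ge1/2$, gives
$$
|\partial^2\chi|\le16\nu^2h^{-2}(\chi+2^{-\nu}/Z)\qquad\text{on }[-h,h].\tag{10}
$$

**Lemma 8.** *If $c_0$ is sufficiently small and $\xi$ is not $4^j$-singular for $u_j$, then*
$$
\int_{\mathbb R}\chi(x-\xi)\{q_j(p)(x)-p(x)\}\,dx\le C\frac{\log n}n.
$$

*Proof.* Write $s=s_j$, $u=u_j$ and $I=[\xi-h,\xi+h]$. Let $\lambda_0\in[4Kh,\Lambda]$ be the infimum of those $\lambda$ for which a $\lambda$-fit exists at some point of $I$. Choose a $2\lambda_0$-fit $P_0$ at a point of $I$.

Let $P$ be any $\lambda$-fit at $x\in I$ with $\lambda\le2\Lambda$. Both $P$ and $P_0$ are $2\lambda$-fits. Since $\xi$ is not singular, $|\partial(P-P_0)(\xi)|\le2\cdot4^j\lambda h$. Together with Lemma 3, this gives
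$$
|\partial^2(P-P_0)|\lesssim\lambda,\qquad|u(x)-P_0(x)|=|P(x)-P_0(x)|\lesssim4^j\lambda h^2.
$$
The first bound implies $s^2\partial^2(P-P_0)+h^2\lambda\ge h^2\lambda/2$. Taking the infimum over $(P,\lambda)$, we obtain
$$
\Psi(x):=\Gamma_s[u](x)-s^2\partial^2P_0\ge\frac{|u(x)-P_0(x)|}{C_14^j}\qquad(x\in I),\tag{11}
$$
with an absolute constant $C_1$. Comparing $P_0$ with the constant fit gives $|\partial^2P_0|\lesssim\Lambda$, so $\Psi\lesssim1$ by Lemma 4.

Since $p-Ap=u-s^2\partial^2u$, we have $q_j-p=s^2\partial^2(u-P_0)-\Psi$. After two integrations by parts, (10) and (11) bound the integral in the statement by
$$
\int_I\left[16C_1\nu^24^j(s/h)^2\{\chi(x-\xi)+2^{-\nu}/Z\}-\chi(x-\xi)\right]\Psi(x)\,dx.
$$
Because $4^j(s/h)^2=c_0^2/\log^2n$, the factor before the braces is at most one for small $c_0$. The expression is then at most $2h\,2^{-\nu}Z^{-1}\sup_I\Psi\lesssim\log n/n$. ∎

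**Lemma 9.** *If $C_0$ is sufficiently large, then $\int T(p)\le1+C\log n/n$ for all $p\in\mathcal D$.*

*Proof.* Take a maximal $4h$-separated set of $4^j$-singular points for $u_j$. Let $U_j$ be the union of the arcs of radius $4h$ around them, so that $U_j$ contains all such singular points. By Lemma 7, $|U_j|\lesssim4^{-j}\log^2n$. Also $U_J$ is empty, because $\log^2n/(4^Jh)\le h\log^2n\to0$.

Define $j(\xi)=\min\{j:\xi\notin U_j\}$ and $w_j=\chi*1_{\{j(\cdot)\ge j\}}$. Then
$$
1=w_0\ge w_1\ge\dots\ge w_{J+1}=0,\qquad\int w_j\le|U_{j-1}|\le m_j\quad(1\le j\le J).
$$
Lemma 5 and summation by parts give
$$
\int T(p)\le\int\Big(q_0-\sum_{j=1}^Jw_j\Delta_j\Big)
=\sum_{j=0}^J\int(w_j-w_{j+1})\min_{i\le j}q_i
\le\sum_{j=0}^J\int(w_j-w_{j+1})q_j.
$$
Consequently,
$$
\int T(p)-1\le\int_0^1\!\int_{\mathbb R}\chi(x-\xi)\{q_{j(\xi)}(x)-p(x)\}\,dx\,d\xi,
$$
and Lemma 8 applies to the inner integral. ∎

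### B.5 Proof of Theorem 3

**Distance from the probability densities.** Lemmas 6 and 9 give $\|\overline T(p)_-\|_2\lesssim\epsilon_n\log n$. The function $\overline T(p)$ has integral one and is uniformly bounded by (8). It is therefore within $C\epsilon_n\log n$, in $L^2$, of the density $\overline T(p)_+/\int\overline T(p)_+$.

Both the mass adjustment $T\mapsto\overline T$ and the final projection are non-expansive in $L^2$. Hence
$$
\|\widehat p-\overline T(p)\|_2\le\|T(\mu_n)-T(p)\|_2+C\epsilon_n\log n.\tag{12}
$$

**Smooth shifts.** Let $e=f-Af$. On $\mathcal P_V$, we have $e=0$. On $\mathcal P_\alpha$, the Besov bound at $t=2^{-i-2}$ and Parseval's identity show that the Fourier coefficients of the periodized $f$ satisfy
$$
\sum_{2^i\le|k|<2^{i+1}}|f_k|^2\lesssim2^{-2i\alpha}.
$$
The multiplier of $I-A$ is bounded and vanishes at frequencies below a constant times $1/H$. As $\alpha>2$, it follows that $\|\partial^2e\|_2\lesssim H^{\alpha-2}$. In both models, therefore, $h^2\|\partial^2e\|_2\lesssim\epsilon_n$.

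We have $u_j(p)-u_j(p')=G_{s_j}e$ and $G_se-e=s^2G_s\partial^2e$. Also $|G_sg|\le\mathcal Mg$ for every $g$. By Lemma 4, for all $j$,
$$
|q_j(p)-q_j(p')-f|\le Y:=h^2\{\mathcal M(\partial^2e)+\mathcal M\mathcal M(\partial^2e)\},\qquad\|Y\|_2\lesssim\epsilon_n.
$$
Thus $|\Delta_j(p)-\Delta_j(p')|\le2Y$. Using Lemma 5 and $\int f=0$,
$$
\|\overline T(p)-\overline T(p')-f\|_2\le(1+4J)\|Y\|_2\lesssim\epsilon_n\log n.\tag{13}
$$

**Sampling error.** The periodized kernel of $G_s$ has size $O(1/s)$, Lipschitz constant $O(1/s^2)$, and second moment $O(1/s)$ under $p$. Bernstein's inequality on a grid of mesh $n^{-2}$ therefore gives
$$
\mathbb E\|G_s(\mu_n-p)\|_\infty^2\lesssim\frac{\log n}{ns}\qquad(n^{-1/2}\le s\le1).
$$
This range contains every $s_j$. The same argument gives $\mathbb E\|A(\mu_n-p)\|_\infty^2\lesssim\log n/(nH)$. By Lemma 4 and a geometric sum,
$$
\mathbb E\max_{i\le j}\|q_i(\mu_n)-q_i(p)\|_\infty^2\lesssim\frac{\log n}{ns_j}.
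$$
The second Lipschitz bound in Lemma 5 now yields
$$
\left(\mathbb E\|T(\mu_n)-T(p)\|_2^2\right)^{1/2}
\lesssim\sqrt{\frac{\log n}{ns_0}}+\sum_{j=1}^J\sqrt{\frac{m_j\log n}{ns_j}}
\lesssim\epsilon_n\log^2n.\tag{14}
$$
The Lipschitz bounds also show that $\widehat p$ depends continuously on the sample, so it is measurable.

Finally,
$$
\widehat f-f=\{\widehat p-\overline T(p)\}-\{\widehat p'-\overline T(p')\}+\{\overline T(p)-\overline T(p')-f\}.
$$
Combining (12), (13) and (14) gives $\mathbb E\|\widehat f-f\|_2^2\lesssim\epsilon_n^2\log^4n$. Here $\epsilon_n^2=n^{-10\alpha/(12\alpha+1)}$ on $\mathcal P_\alpha$ and $\epsilon_n^2=n^{-5/6}$ on $\mathcal P_V$. ∎
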